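# The Ceiling of Finetuning for Factual Knowledge Extraction in Linear Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of what a pretrained model fails to say can still be extracted from its weights? We answer this question to leading order for a $d\times d$ linear associative memory with Gaussian embeddings. The memory is pretrained, by any method, to near-minimal population cross-entropy on $K$ random one-to-one facts, where $K$ is a sufficiently large power of $d$. Let $M=d^2/(2\log K)$. For Zipf frequencies with exponent $\alpha>1$, we prove that a popular-first curriculum recovers $(2\alpha-1-\varepsilon)M$ facts *without any labels*. This is more than three times the number that the pretrained model outputs. The curriculum finetunes the model to suppress the facts it has already read, which uncovers lesser-known ones. We also prove a matching ceiling. Once the weights carry Gaussian noise of any fixed relative size, no algorithm recovers more than $(2\alpha-1+o(1))M$ facts. All counts are among the $O(M)$ most popular facts. We extend the ceiling to log-convex frequency profiles and determine exactly how far a given amount of side information raises it.

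## 1. Introduction

Language models can answer a question incorrectly even though the correct answer is recoverable from their internal states (Burns et al., 2022; Gekhman et al., 2025). Ghosal et al. (2024) showed that the finetuning data affects how much pretrained knowledge reaches the output. Finetuning on well-known facts works better than finetuning on lesser-known facts, even on lesser-known test questions. They explained this through *fact salience*, the strength with which a fact is stored. Their stated motivation was to improve finetuning or to find its ceiling, and they proposed a popular-first curriculum for future work.

What is that ceiling? Their model cannot say. Its embeddings are orthogonal, so facts about different subjects never compete for space, and knowledge is hidden by attention moving away from the subject. A model with more facts than parameters must store facts in superposition. Recent work determines how many facts such a model can *output* (Barnfield et al., 2026; Giorlandino et al., 2026). It leaves open how many facts the trained weights *contain*, and whether finetuning can reach them.

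In this work, we settle both questions for a linear associative memory with Gaussian embeddings and a large answer set, pretrained to near-minimal cross-entropy on long-tailed data. Pretraining leaves a faint trace of many facts that the model gets wrong. These traces are masked by interference from well-known facts. The model can read the well-known facts, so it can subtract them, and less salient facts then become readable.

In Section 4.1, we compute the effect of a finetuning set on held-out facts, for a loss that moves the correct logit to a target value. Facts stored above the target help, and facts stored below it harm. In Section 4.2, we turn this into a curriculum that uses only the model's own predictions and the popularity ranking. In Section 4.3, we prove that on noisy weights this curriculum is optimal among *all* algorithms, with no limit on computation. With side information, the upper and lower bounds still match for every budget.

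For Zipf data the answer is explicit (Section 5). Under sufficiently small noise, the pretrained model outputs less than one third of its extractable knowledge, for every exponent $\alpha>1$. This holds however the model was optimized.

## 2. Preliminaries and Setup

**Definition of Factual Knowledge.** We consider one relation with $K$ subjects and $K$ answers. Subjects $s\in[K]$ are indexed by decreasing popularity. The correct answers are given by a uniformly random bijection $s\mapsto a_s$. We write
$$L=\log K,\qquad M=\frac{d^2}{2L}.$$
We measure logits in units of $L$ and count facts in units of $M$. Evaluation is on the first $\nu M$ subjects, for an arbitrarily large constant $\nu$. All limits are as $d\to\infty$.

**Simplified Model.** Subject embeddings $e_s$ and answer embeddings $u_b$ are independent $\mathcal N(0,I_d/d)$ vectors, independent of the bijection. A matrix $W\in\mathbb R^{d\times d}$ produces the logits
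$$z_W(s,b)=u_b^\top We_s .$$
This is the one-layer transformer of Ghosal et al. (2024) with random embeddings and with attention fixed on the subject. Their fact salience is $z_W(s,a_s)$.

**Pretraining.** Subject $s$ has frequency proportional to $f(s/M)$. The choice $f(t)=t^{-\alpha}$ gives Zipf's law. Up to normalization, the population loss is
$$\mathcal L(W)=\frac1{ML}\sum_{s=1}^K f(s/M)\,D_s(W),\qquad D_s(W)=\log\sum_{b=1}^K e^{z_W(s,b)}-z_W(s,a_s).$$
We call a random matrix $W$ *pretrained* if $\mathcal L(W)\le(1+o_P(1))\inf\mathcal L$. The loss is smooth and convex, so gradient descent with a small step size, run long enough, qualifies.

**Finite Precision.** An exact real matrix could carry every fact in its low-order digits, so a ceiling requires some limit on precision. An extraction algorithm receives the embeddings and
$$Y=W+\sigma\sqrt{L/2}\;G,$$
where $G$ is an independent standard Gaussian matrix. The entries of a pretrained $W$ have root mean square of order $\sqrt L$. Thus $\sigma$ is a relative noise level, which may be an arbitrarily small constant.

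**Decoding.** Besides argmax decoding, we use *no-repeat decoding* of a set $S$ of subjects. It scans the pairs $(s,b)$ with $s\in S$ in decreasing order of logit. It accepts a pair if neither $s$ nor $b$ occurs in a pair already accepted. The output is a *matching*: a set of pairs with distinct subjects and distinct answers. This rule stops a few answers with inflated logits from capturing many subjects.

**Finetuning.** Given a matching $P$ and a target $\tau\in[0,2]$, define
$$\mathrm{FT}_\tau(W,P)=W-\sum_{(s,b)\in P}\operatorname{clip}\big(z_W(s,b)-\tau L\big)\,u_be_s^\top ,$$
where $\operatorname{clip}$ truncates to $[-2L,2L]$. This is one gradient step, of size one, on the Huber loss between each labelled logit and $\tau L$. Unlike cross-entropy, this loss penalizes a correct logit for being too large.

## 3. Conceptual Model: Salience and Interference

We start with intuition, which the appendix makes rigorous. Suppose that $W=L\sum_s y_su_{a_s}e_s^\top$, so that fact $s$ has salience about $y_sL$. Every fact adds noise to the logits of the other subjects. The largest wrong logit is about $L\sqrt{\sum_jy_j^2/M}$, and a fact is output when its salience exceeds this level. The squares make well-known facts the main source of interference.

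To apply this picture, we need to know that a pretrained matrix has this form. Define the *salience profile* $x$, together with constants $\ell,\lambda,J$, by
$$x(t)=\min\{\ell,\ f(t)/\lambda\},\qquad \int_0^\infty x=2,\qquad J=\int_0^\infty x^2,\qquad \ell=1+J/4. \tag{1}$$

**Assumption 3.1 (Long-Tailed Data).** The function $f:(0,\infty)\to(0,\infty)$ is log-convex and integrable on $[1,\infty)$. Moreover $f(t)=O(t^{-p})$ as $t\to0$, for some $p\ge0$.

This covers Zipf and Zipf–Mandelbrot laws with exponent above one, power laws with exponential cutoff, and stretched exponentials. Under this assumption, (1) has a unique solution, and $1<\ell<2$ (Lemma A.1).

**Assumption 3.2 (Many Answers).** We have $d^{\kappa}\le K\le d^{O(1)}$ for a constant $\kappa>\max\{2,\,1/(2-\ell)\}$.

Both assumptions are in force throughout.

**Proposition 3.3 (Salience after pretraining).** *Let $X=L\sum_{s=1}^K x(s/M)\,u_{a_s}e_s^\top$. Every pretrained $W$ satisfies $\|W-X\|_F=o_P(L\sqrt M)$.*

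The proof is in Appendix A.6. For comparison, $\|X\|_F^2=(J+o_P(1))L^2M$. What matters for extraction is that salience has no cutoff. It stays proportional to frequency well past the last fact that the model can output.

## 4. Theoretical Analysis of Hidden Knowledge

### 4.1 Impact of the Finetuning Set

Let $F\subset(0,\nu]$ be a finite union of intervals. We finetune on the true facts $P_F=\{(s,a_s):s/M\in F\}$ and decode the remaining subjects $s\le\nu M$.

**Theorem 4.1 (Finetuning moves a common threshold).** *Let $W$ be pretrained, fix $\tau\in[0,2]$ and $\varepsilon>0$, and set*
$$J_F=J-\int_F\big(x(t)^2-\tau^2\big)\,dt .$$
*The model $\mathrm{FT}_\tau(W,P_F)$ behaves as follows on all but $o_P(M)$ held-out subjects $s\le\nu M$.*

1. *If $x(s/M)\ge\sqrt{J_F}+\varepsilon$, no-repeat decoding is correct.*
2. *If $x(s/M)\le\sqrt{J_F}-\varepsilon$, both no-repeat decoding and argmax decoding are wrong.*

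We postpone the proof to Appendix A.3 and record two consequences.

**What the Pretrained Model Outputs.** Take $F=\emptyset$, and let $t_{\rm out}$ be the length of the interval $\{t:x(t)^2>J\}$. For $\nu\ge t_{\rm out}$, the pretrained model answers $(t_{\rm out}+o_P(1))M$ facts under no-repeat decoding, and at most that many under argmax decoding.

**Role of Factual Salience.** Since $x$ is nonincreasing, the most popular facts minimize $J_F$ among sets of a given size. They give the lowest threshold for popular and obscure test facts alike. Facts with $x<\tau$ raise the threshold, although their labels are correct. Dropping them from a dataset therefore lowers it. These are the qualitative patterns that Ghosal et al. (2024) observed, and here they arise with attention held fixed.

### 4.2 A Popular-First Curriculum

The model can produce the labels of well-known facts by itself. This suggests the following procedure, which works on a scratch copy of the weights.

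> **Curriculum$(T,R)$.** Start from $W_0=Y$, and let $t_i=iT/R$. For $i=0,\dots,R-1$:
>
> 1. Apply no-repeat decoding with $W_i$ to the subjects $t_iM<s\le t_{i+1}M$, and record the resulting matching $P_i$.
> 2. Set $W_{i+1}=\mathrm{FT}_0(W_i,P_i)$.
>
> Output all recorded answers.

After the first $tM$ facts are removed, the remaining interference and the signal-to-interference ratio of the next fact are
$$Q(t)=\sigma^2+\int_t^\infty x^2,\qquad \rho(t)=\frac{x(t)^2}{Q(t)} .$$
Fix $0<\sigma<2-\ell$ and define
$$t^*=\inf\{t\ge0:\rho(t)\le1\}.$$
Beyond $t^*$, the ratio $\rho$ decreases strictly to zero (Lemma A.1).

We also allow supervision. *Side information of budget $\xi\ge0$* is any random variable with at most $K^{\xi M}$ possible values. It may depend arbitrarily on the facts, the embeddings and the weights. Define $t^*_\xi\ge t^*$ by
$$\int_{t^*}^{t^*_\xi}\big(1-\rho(t)\big)\,dt=\xi . \tag{2}$$
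In particular, $t^*_0=t^*$.

**Theorem 4.2 (The curriculum extracts hidden knowledge).** *Let $W$ be pretrained and let $0<\sigma<2-\ell$.*

1. *For every $0<T<t^*$, there is a constant $R$ such that Curriculum$(T,R)$ recovers all but $o_P(M)$ of the first $TM$ facts. It uses no labels.*
2. *For $\xi>0$, the same holds for every $0<T<t^*_\xi$, if decoding is restricted to candidate answers specified by suitable side information of budget $\xi$.*

The recovered facts can be written back into a model of the same size that uses ordinary decoding.

**Corollary 4.3 (Self-improvement under argmax decoding).** *In the same setting, let $0<T<\min\{1,t^*\}$. From $Y$ and the embeddings, the curriculum and one linear program produce a $d\times d$ matrix whose argmax is correct on all but $o_P(M)$ of the first $TM$ facts.*

Both results are proved in Appendix A.4.

### 4.3 The Ceiling of Extraction

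The curriculum is a simple procedure, and one might expect a joint search over all answers to go further. It does not.

**Theorem 4.4 (No algorithm extracts more).** *Let $W$ be pretrained, and fix $0<\sigma<2-\ell$, $\xi\ge0$ and $\nu>0$. Consider any algorithm that receives $Y$, the embeddings, the true answers of the first $\lfloor t^*M\rfloor$ subjects, and side information of budget $\xi$. In expectation, it answers at most $(t^*_\xi+o(1))M$ of the first $\nu M$ subjects correctly.*

Theorems 4.2 and 4.4 together show that the number of extractable facts is $t^*_\xi M$ to leading order.

The proof, in Appendix A.5, compares two entropy bounds. Given the earlier answers, the weights narrow each answer beyond $t^*$ to a list of about $K^{1-\rho}$ candidates. These lists already account for all the information that the noisy weights can carry. Any further correct answer must be paid for by side information.

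**Labels on Well-Known Facts Add Nothing.** The ceiling is the same with or without the first $t^*M$ labels. The benefit of well-known facts in Theorem 4.1 comes from removing their interference.

**The Price of a Lesser-Known Fact.** Beyond the ceiling, a fact of rank $tM$ costs $(1-\rho(t))\log K$ nats of supervision, and pretraining supplies the rest. The answers to $\xi M$ adaptively chosen questions are side information of budget $\xi$. Theorem 4.4 therefore bounds every finetuning method that queries this many labels, whatever its loss, regularizer or curriculum. The matching construction uses partial labels. We do not claim that whole labels attain $t^*_\xi$.

## 5. Consequences for Zipf Data

**Corollary 5.1 (Most extractable knowledge is hidden).** *Let the frequencies be proportional to $s^{-\alpha}$ with $\alpha>1$, and let $\kappa>\max\{2,\alpha\}$. Then*
$$t_{\rm out}=\frac{2(\alpha-1)}{2\alpha-1}\left(\frac{(2\alpha-1)^2}{4\alpha(\alpha-1)}\right)^{1/(2\alpha)},\qquad t^*\uparrow 2\alpha-1\quad\text{as }\sigma\downarrow0 .$$
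*The ratio $(2\alpha-1)/t_{\rm out}$ exceeds $3$ for every $\alpha>1$, and it diverges as $\alpha\downarrow1$.*

The calculation is in Appendix A.7. An algorithm can always add noise to its input. Hence $(2\alpha-1-\varepsilon)M$ facts are also extractable from the noiseless $W$, and the upper bound $(2\alpha-1+o(1))M$ holds for every fixed $\sigma>0$.

**Table 1.** Limiting numbers of facts in units of $M$, with no labels and $\sigma\downarrow0$, evaluated from the formulas.

| Zipf exponent $\alpha$ | 1.05 | 1.1 | 1.5 | 2 |
|---|---|---|---|---|
| Output by the pretrained model | 0.21 | 0.29 | 0.55 | 0.69 |
| Output after self-improvement | 1 | 1 | 1 | 1 |
| Extracted by the curriculum (the ceiling) | 1.1 | 1.2 | 2 | 3 |

## 6. Related Works

**Finetuning and Hidden Knowledge.** Ghosal et al. (2024) introduce fact salience and analyze individual attention updates under orthogonal embeddings. Gekhman et al. (2024) find empirically that finetuning on unknown facts encourages hallucination. Xu & Chen (2025) prove, also for orthogonal embeddings, that extraction succeeds when finetuning covers enough relation templates. Kaplan et al. (2026) and Palit et al. (2026) study how newly written facts disturb old ones through overlapping keys. The harmful direction of Theorem 4.1 is in the same spirit. These works do not bound what an arbitrary algorithm can extract.

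**Capacity of Associative Memories.** Cabannes et al. (2024) study weighted outer-product memories under Zipf data, including the interference caused by frequent items. Nichani et al. (2024) show that capacity is $d^2$ up to logarithms, and Kim et al. (2026) compare optimizers on the Zipf objective used here. Barnfield et al. (2026) prove that the sharp threshold for outputting all $K$ facts is $K\approx M$, which Giorlandino et al. (2026) also derive through a decoupled model. Lee et al. (2026) study which facts an overloaded memory should be given. These results concern a forward pass of a memory built with access to the facts. Ours concern what can be recovered from trained weights once the data is gone.

**Recovery by Removing Interference.** The principle behind the curriculum is successive cancellation (Cover, 1972). Its closest form is the decoding of sparse superposition codes (Joseph & Barron, 2014), where the designer chooses the power allocation and the dictionary is independent Gaussian. Here the dictionary consists of dependent rank-one matrices, pretraining chooses the powers, and the error in Proposition 3.3 may depend on all the data. Kleyko et al. (2023) apply interference cancellation to distributed representations, and Goldt et al. (2023) reconstruct Hopfield patterns from connectivity. Hinton & Plaut (1987) and Stone & Jupp (2007) show that relearning some associations after a perturbation restores others. Theorem 4.4 is related to the decodable subsets of Motahari & Khandani (2011) and to the all-or-nothing transition of Reeves et al. (2019). Our estimates of the softmax normalizer follow the random energy model (Derrida, 1981).

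## 7. Discussion

In this model, a memory trained to optimal cross-entropy on Zipf data contains several times as many facts as it outputs. Its well-known facts mask the rest, and they also provide the means to uncover them. A popular-first curriculum reaches the information-theoretic ceiling without supervision.

The analysis has limits. It concerns one linear layer with fixed attention, Gaussian embeddings, a large answer set and the population loss. The statements allow $o(M)$ exceptions, and convergence may be slow because logits grow only like $\log K$. Our finetuning loss is not cross-entropy, and we do not claim that interference causes the effects measured in large models. The theory does suggest an experiment: lowering the logits of well-known facts should improve recall of unrelated facts that a model narrowly misses.

## A. Theory Appendix

### A.1 Notations and Setup

Write $n=\lfloor\nu M\rfloor$ and $x_s=x(s/M)$. An event holds *with high probability* if its probability is $1-o(1)$. It holds *with overwhelming probability* if its probability is $1-d^{-\omega(1)}$, in which case it survives polynomial union bounds. Assumption 3.2 gives $L\asymp\log d$, $M\gg d$ and $K/M\ge K^{1-2/\kappa}$.

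A positive log-convex function that is integrable at infinity is continuous and decreases strictly to zero. Hence $x$ is bounded, nonincreasing and integrable, and it extends continuously to $t=0$. We replace Riemann sums of $x$ and $x^2$ by integrals without further comment.

**Lemma A.1 (The salience profile).** *Equation (1) has a unique solution, and $1<\ell<2$. If $0<\sigma<2-\ell$, then $\rho>1$ on $[0,t^*)$. On $[t^*,\infty)$, $\rho$ is at most $1$ and decreases strictly to $0$.*

*Proof.* For each $\ell\in[1,2]$, the integral $\int\min\{\ell,f/\lambda\}$ decreases strictly and continuously in $\lambda$, from $\infty$ to $0$. So one value $\lambda(\ell)$, continuous in $\ell$, makes it equal to $2$. The quantity $1+J/4-\ell$ is positive at $\ell=1$. It is negative at $\ell=2$, because there $J<2\int x=4$. Hence a solution with $1<\ell<2$ exists.

For any solution and any $y\in L^2(0,\infty)$, the inequality $f\ge\lambda x$ gives
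$$\int f\,\big(1+\tfrac14\|y\|_2^2-y\big)_+\ \ge\ \lambda\int x\,\big(1+\tfrac14\|y\|_2^2-y\big)=\lambda\big(2-\tfrac J2\big)+\tfrac\lambda2\|y-x\|_2^2 ,$$
with equality at $y=x$. Thus $x$ is the unique minimizer of the left side, which proves uniqueness.

Where $x=\ell$, we have $Q\le\sigma^2+J<(2-\ell)^2+4(\ell-1)=\ell^2$, so $\rho>1$. On the remaining half-line,
$$\frac1{\rho(t)}=\frac{\sigma^2}{x(t)^2}+\int_0^\infty\Big(\frac{f(t+v)}{f(t)}\Big)^2dv .$$
The first term increases strictly to infinity. The second is nondecreasing by log-convexity. ∎

For a deterministic $y\in\mathbb R^K$ and $\sigma\ge0$, define
$$V(y,\sigma)=L\sum_s y_su_{a_s}e_s^\top+\sigma\sqrt{L/2}\,G,\qquad \mathcal J(y,\sigma)=\sigma^2+\frac{\|y\|^2}{M}.$$
We call $(y,\sigma)$ *admissible* if $0\le y_s\le B$ and $1/B\le\mathcal J\le B$ for a constant $B$, and $\sum_{s>K/2}y_s^2=o(M)$. We write
$$W\simeq(y,\sigma)\quad\text{if}\quad\|W-V(y,\sigma)\|_F=o_P(L\sqrt M).$$
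Proposition 3.3 says that $W\simeq(x,0)$, and hence $Y\simeq(x,\sigma)$. Its proof uses only Appendices A.1 and A.2. We also use the identity $\mathbb E\|V(y,0)\|_F^2=L^2\|y\|^2$.

### A.2 Results on Random Embeddings

**Lemma A.2 (Logits of a superposition).** *Let $V=V(y,\sigma)$ and $\mathcal J=\mathcal J(y,\sigma)$. The following hold conditionally on the bijection, uniformly over admissible $(y,\sigma)$ with a given $B$.*

1. *With overwhelming probability, for all $s\ne s'$,*
$$\|Ve_s\|^2=(1+o(1))\,dL\mathcal J/2,\qquad\|V(e_s+e_{s'})\|^2=(1+o(1))\,dL\mathcal J .$$
2. *Uniformly in $s$, $b$ and $\theta$ in a bounded subset of $[0,\infty)$,*
$$\mathbb P\big(|z_V(s,b)-Ly_s\mathbf 1\{b=a_s\}|\ge\theta L\big)\le K^{-\theta^2/\mathcal J+o(1)} .$$

*Proof.* Let $w$ be $e_s$ or $e_s+e_{s'}$. Given the subject embeddings, $Vw\sim\mathcal N(0,vI_d)$ with
$$v=\frac{L^2}d\sum_jy_j^2\langle e_j,w\rangle^2+\frac{\sigma^2L}2\|w\|^2 .$$
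The one or two indices that appear in $w$ contribute $O(L^2/d)$. Given $w$, the other indices contribute $\frac{L\|w\|^2}{2M}\sum_j y_j^2g_j^2$, where the $g_j$ are independent standard Gaussians. By Bernstein's inequality, this sum is $\|y\|^2+o(M)$ with overwhelming probability. So $v=(1+o(1))\|w\|^2L\mathcal J/2$. Chi-squared concentration of $\|w\|^2$ and $\|Vw\|^2$ gives part 1.

For part 2, let $j$ be the subject with $a_j=b$, and let $V'$ be $V$ with $y_j$ set to zero. Then
$$z_V(s,b)=Ly_j\|u_b\|^2\langle e_j,e_s\rangle+\langle u_b,V'e_s\rangle .$$
With overwhelming probability, the first term is $Ly_s\mathbf 1\{j=s\}+o(1)$. The vector $u_b$ is independent of $V'e_s$. On the event of part 1 for $V'$, the second term is therefore conditionally a centered Gaussian with variance $(1+o(1))L\mathcal J/2$. The Gaussian tail bound finishes the proof. ∎

**Lemma A.3 (Subject covariance).** *Each of the following holds with high probability.*

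1. *For given weights $0\le c_s\le2$ with $\sum_s c_s\asymp M$, we have $\sum_sc_se_se_s^\top=\frac{\sum_s c_s}{d}(I_d+o(1))$ in operator norm.*
2. *For fixed $\delta\in(0,1)$, every $S\subset\{s\le M\}$ with $|S|\le\delta M$ satisfies $\|\sum_{s\in S}e_se_s^\top\|_{\rm op}\le16\,\delta\log(e/\delta)\,M/d$.*

*Proof.* Up to a factor $2$, it suffices to control quadratic forms on a $1/4$-net of the sphere with at most $9^d$ points. For a unit vector $w$, the variables $d\langle e_s,w\rangle^2$ are independent $\chi_1^2$. Their weighted sum deviates from its mean by $\varepsilon M$ with probability at most $2e^{-c\varepsilon^2M}$, for $\varepsilon\le1$. Since $M\gg d$, part 1 follows.

For part 2, there are at most $(e/\delta)^{\delta M}$ sets. Apply $\mathbb P(\chi_k^2>2k+3t)\le e^{-t}$ with $t=2\delta\log(e/\delta)M$, and take a union bound. ∎

The next lemma is uniform over matchings. It allows us to handle labels and errors that depend on the embeddings.

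**Lemma A.4 (Matchings).** *There is a constant $C=C(\nu)$ such that, with high probability, every matching $P\subset[n]\times[K]$ and all coefficients $|c_{s,b}|\le1$ satisfy*
$$\Big\|\sum_{(s,b)\in P}c_{s,b}\,u_be_s^\top\Big\|_F\le C\sqrt{|P|}.$$

*Proof.* By convexity, it suffices to treat coefficients $\pm1$. Condition on subject embeddings with $\max_s\|e_s\|^2\le2$ and $\|\sum_{s\le n}e_se_s^\top\|_{\rm op}\le2n/d$. Fix a signed matching of size $k$.

Its answers are distinct, so the norm has mean at most $\sqrt{2k}$. As a function of the standard Gaussian vectors $\sqrt d\,u_b$, the norm has squared Lipschitz constant at most $2n/d^2\le\nu/L$. By Gaussian concentration, it exceeds $\sqrt{2k}+\sqrt{8\nu k}$ with probability at most $K^{-4k}$. There are at most $(2nK)^k\le K^{3k}$ signed matchings of size $k$. Sum over $k\ge1$. ∎

### A.3 Decoding, Finetuning, and Proof of Theorem 4.1

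In this subsection, $W\simeq(y,\sigma)$ for an admissible pair, $V=V(y,\sigma)$ and $\mathcal J=\mathcal J(y,\sigma)$.

For fixed $\eta>0$, call a pair *distorted* if $|z_W(s,b)-z_V(s,b)|\ge\eta L$. Suppose that a matching has $k$ distorted pairs. Take the inner product of $W-V$ with their suitably signed sum. Lemma A.4 gives $k\eta L\le C\sqrt k\,\|W-V\|_F$. Therefore
$$\max_{\text{matchings }P\subset[n]\times[K]}\#\{\text{distorted pairs of }P\}=o_P(M). \tag{3}$$
The true pairs form a matching. By (3), Lemma A.2(2) and Markov's inequality,
$$|z_W(s,a_s)-Ly_s|<2\eta L\quad\text{for all but }o_P(M)\text{ subjects }s\le n. \tag{4}$$

**Lemma A.5 (Decoding threshold).** *Fix $\varepsilon>0$ and $\beta\in(0,1]$, and let $S\subset[n]$ be deterministic.*

1. *Give each $s\in S$ a set of at most $2K^\beta$ candidates that contains $a_s$ and depends only on the bijection. No-repeat decoding of $S$, restricted to candidates, is correct on all but $o_P(M)$ of the subjects with $y_s\ge\sqrt{\beta\mathcal J}+\varepsilon$.*
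2. *Unrestricted no-repeat decoding of $S$ and argmax decoding are each correct on only $o_P(M)$ of the subjects with $y_s\le\sqrt{\mathcal J}-\varepsilon$.*

*Proof.* Take $\eta=\varepsilon/5$.

*Part 1.* Call a pair *high* if $z_W(s,b)\ge(\sqrt{\beta\mathcal J}+2\eta)L$. By Lemma A.2(2), a given subject has a wrong candidate with $z_V\ge(\sqrt{\beta\mathcal J}+\eta)L$ with probability $o(1)$. So only $o_P(M)$ subjects have one. A wrong high pair either belongs to such a subject or is distorted. By (3), the decoder accepts only $o_P(M)$ wrong high pairs.

By (4), the true pair is high for all but $o_P(M)$ of the subjects in question. A high true pair is rejected only if it shares a subject or an answer with an earlier accepted pair, which must be wrong and high. Each such pair blocks at most two true pairs. This proves part 1.

*Part 2.* Setting $y_s=0$ for $s>K/2$ changes $V$ by $o_P(L\sqrt M)$ and $\mathcal J$ by $o(1)$, so we may assume this has been done. Given the bijection, the embeddings of the answers $\mathcal B=\{a_s:s>K/2\}$ are then independent of $V$ and of the subject embeddings.

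Choose a constant $c>0$ so small that $3c<1-2/\kappa$ and $\theta:=\sqrt{(1-c)\mathcal J}\ge\sqrt{\mathcal J}-\eta$. Call $b\in\mathcal B$ a *rival* of $s$ if $z_V(s,b)\ge\theta L$. Condition on $V$ and the subject embeddings, on the event of Lemma A.2(1). The number of rivals of $s$ is binomial with mean $K^{c+o(1)}$.

A common rival of $s$ and $s'$ satisfies $\langle u_b,V(e_s+e_{s'})\rangle\ge2\theta L$, which has probability $K^{-2(1-c)+o(1)}$. So $s$ shares a rival with another subject in $[n]$ with probability at most $nK^{-1+2c+o(1)}=o(1)$.

Fix an integer $k$. All but $o_P(M)$ subjects have $k$ unshared rivals, and these pairs split into $k$ matchings. Apply (3) to each matching, and use (4). For all but $o_P(M)$ subjects with $y_s\le\sqrt{\mathcal J}-\varepsilon$, all $k$ rivals satisfy
$$z_W(s,b)>(\sqrt{\mathcal J}-2\eta)L>z_W(s,a_s).$$
Argmax decoding is wrong on these subjects. No-repeat decoding is correct on one of them only if all its $k$ rivals were assigned to other subjects. At most $n$ answers are assigned, so this happens for at most $n/k$ subjects. Let $k\to\infty$. ∎

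**Lemma A.6 (Finetuning resets salience).** *Suppose also that $y_s\le2$ for all $s$. Let $S\subset[n]$ be deterministic, and let $y'$ equal $\tau\in[0,2]$ on $S$ and $y$ elsewhere. Let $P\subset[n]\times[K]$ be any random matching that differs from $\{(s,a_s):s\in S\}$ in $o_P(M)$ pairs. Then $\mathrm{FT}_\tau(W,P)\simeq(y',\sigma)$.*

*Proof.* We have
$$\mathrm{FT}_\tau(W,P)-V(y',\sigma)=(W-V)+\sum_{s\in S}c_s\,u_{a_s}e_s^\top-E,$$
where $E$ is the sum of the update terms for pairs of $P$ other than the true pairs of $S$, and
$$c_s=L(y_s-\tau)-\mathbf 1\{(s,a_s)\in P\}\operatorname{clip}\big(z_W(s,a_s)-\tau L\big).$$
The matrix $E$ is a sum over a matching of size $o_P(M)$, with coefficients at most $2L$ in absolute value. By Lemma A.4, $\|E\|_F=o_P(L\sqrt M)$.

All $|c_s|$ are at most $4L$. The clip is $1$-Lipschitz and fixes $L(y_s-\tau)$, so (4) gives $|c_s|\le2\eta L$ with $o_P(M)$ exceptions. By Lemma A.4, the middle sum has norm at most $2C\eta L\sqrt n+o_P(L\sqrt M)$. Let $\eta\to0$. ∎

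*Proof of Theorem 4.1.* By Proposition 3.3 and Lemma A.6, $\mathrm{FT}_\tau(W,P_F)\simeq(y',0)$, where $y'_s=\tau$ if $s/M\in F$ and $y'_s=x_s$ otherwise. Moreover $\mathcal J(y',0)\to J_F>0$, so $(y',0)$ is admissible. Apply Lemma A.5 to the held-out subjects, with $\beta=1$ and margin $\varepsilon/2$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Take $\nu\ge T$ and $R\ge2$. Put $q_i=x(t_{i+1})^2/Q(t_i)$, and set
$$\beta_i=\begin{cases}1&\text{if }q_i>1,\\ (1-1/R)\,q_i&\text{otherwise.}\end{cases}$$
In both cases, $x(t_{i+1})>\sqrt{\beta_iQ(t_i)}$. For a subject in block $i$, the side information reveals $a_s$ modulo $\lceil K^{1-\beta_i}\rceil$. This leaves at most $2K^{\beta_i}$ candidates, and it reveals nothing when $\beta_i=1$.

Let $y^{(i)}_s=x_s\mathbf 1\{s>t_iM\}$. We show by induction that $W_i\simeq(y^{(i)},\sigma)$. The case $i=0$ is Proposition 3.3. Suppose that the claim holds for $i$. We have $\mathcal J(y^{(i)},\sigma)\to Q(t_i)$, and every subject in block $i$ has $y_s^{(i)}\ge x(t_{i+1})$. By Lemma A.5(1), $P_i$ is correct on all but $o_P(M)$ subjects of the block. Lemma A.6 with $\tau=0$ then gives the claim for $i+1$. Since $R$ is constant, the total number of errors is $o_P(M)$.

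It remains to count the side information. By uniform continuity, $\max_i|q_i-\rho(t_i)|\to0$ as $R\to\infty$. If $T<t^*$, then $\min_{[0,T]}\rho>1$, so every $\beta_i$ equals $1$ for large $R$. This proves part 1.

In general, the logarithm of the number of possible values is $ML\big(\frac TR\sum_i(1-\beta_i)+o(1)\big)$. As $R\to\infty$,
$$\frac TR\sum_i(1-\beta_i)\longrightarrow\int_0^T(1-\rho)_+ .$$
By (2), this limit is smaller than $\xi$ when $\xi>0$ and $T<t^*_\xi$. This proves part 2. ∎

*Proof of Corollary 4.3.* Let $\hat a_s$ be the recorded answers. Minimize
$$\mathcal H(W')=\sum_{s\le TM}\Big(1+\max_{b\ne\hat a_s}z_{W'}(s,b)-z_{W'}(s,\hat a_s)\Big)_+ ,$$
which is a linear program of polynomial size.

For comparison, take $V=V(y,0)$ with $y_s=\mathbf 1\{s\le TM\}$, so that $\mathcal J\to T<1$. Put $\gamma=(1-\sqrt T)/2$. By Lemma A.2(2), with high probability all logits of $V$ are at most $4L$ in absolute value. By the same lemma, the true answer wins by at least $\gamma L$ for all but $o_P(M)$ subjects $s\le TM$. Only $o_P(M)$ recorded answers are wrong, so $\mathcal H(V/(\gamma L))=o_P(M)$.

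A minimizer therefore also has $\mathcal H=o_P(M)$. Every subject on which its argmax differs from $\hat a_s$ contributes at least $1$, and the claim follows. ∎

### A.5 Proof of Theorem 4.4

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. We may assume that $\nu>t^*$ and that the algorithm outputs a guess $\hat a_s$ for every subject. Let $m=\lfloor t^*M\rfloor$, $A=(a_{m+1},\dots,a_n)$ and $\pi_s=\mathbb P(\hat a_s=a_s)$. Let $Z$ be the side information. Let $\mathcal C$ collect the embeddings, the answers $a_1,\dots,a_m$ and the algorithm's random seed. Write $X_{\le s}$ for the sum of the first $s$ terms of $X$.

By Proposition 3.3, there is a sequence $\eta_d\to0$ such that $\|W-X\|_F\le\eta_dL\sqrt M$ with high probability. Replace $W$ by $X$ when this fails, leaving $Z$ unchanged. The expected number of correct answers changes by $o(M)$, so we may assume that the bound always holds.

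Fix $\varepsilon\in(0,1)$. For a fresh standard Gaussian matrix $G'$, introduce the auxiliary observation
$$Y'=X+\sqrt{L/2}\,(\sigma G+\varepsilon G').$$
It does not involve the pretraining error $W-X$.

**Step 1: The weights carry limited information.** The matrix $X_{\le m}$ is determined by $\mathcal C$, and
$$\mathbb E\|Y-X_{\le m}\|_F^2=(Q(t^*)+o(1))L^2M,\qquad \mathbb E\|\sigma\sqrt{L/2}\,G\|_F^2=\sigma^2L^2M .$$
An isotropic Gaussian maximizes entropy for a given second moment, and $d^2/2=ML$. Hence
$$\mathsf I(A;Y\mid\mathcal C)\le\mathsf h(Y-X_{\le m})-\mathsf h(\sigma\sqrt{L/2}\,G)\le ML\Big(\log\frac{Q(t^*)}{\sigma^2}+o(1)\Big).$$
Similarly, $Y'-Y=X-W+\varepsilon\sqrt{L/2}\,G'$, so
$$\mathsf I(A;Y'\mid\mathcal C,Y)\le\mathsf h(Y'-Y)-\mathsf h(\varepsilon\sqrt{L/2}\,G')\le ML\log(1+\eta_d^2/\varepsilon^2)=o(ML).$$
We also have $\mathsf H(Z)\le\xi ML$ and
$$\mathsf H(A\mid\mathcal C)=\sum_{s=m+1}^n\log(K-s+1)=(\nu-t^*+o(1))ML .$$
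Combining these bounds gives
$$\frac{\mathsf H(A\mid\mathcal C,Y,Y',Z)}{ML}\ \ge\ \nu-t^*-\log\frac{Q(t^*)}{\sigma^2}-\xi-o(1). \tag{5}$$

**Step 2: Each answer lies in a short list.** For $m<s\le n$, let $V_s=Y'-X_{\le s-1}$ and
$$\Lambda_s=\{b:\ z_{V_s}(s,b)\ge(1-\varepsilon)x_sL\}.$$
This list is determined by $\mathcal C$, $Y'$ and $a_1,\dots,a_{s-1}$. The matrix $V_s$ has the form treated in Lemma A.2, with weights $x_j\mathbf 1\{j\ge s\}$ and noise level $\sqrt{\sigma^2+\varepsilon^2}$. For it, $\mathcal J=Q(s/M)+\varepsilon^2+o(1)$. For $t\ge t^*$, define
$$g_\varepsilon(t)=1+\varepsilon-\frac{(1-\varepsilon)^2x(t)^2}{Q(t)+\varepsilon^2}\ \ge\ 1-\rho(t)+\varepsilon\ \ge\ \varepsilon .$$
By Lemma A.2(2), the expected number of wrong answers in $\Lambda_s$ is at most $K^{g_\varepsilon(s/M)-\varepsilon+o(1)}$. Since $x_s\ge x(\nu)>0$, the same lemma gives $\mathbb P(a_s\notin\Lambda_s)=o(1)$. By Markov's inequality, with probability $1-o(1)$ uniformly in $s$,
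$$a_s\in\Lambda_s\quad\text{and}\quad|\Lambda_s|\le K^{g_\varepsilon(s/M)}. \tag{6}$$

Now describe $a_s$ by first stating which of three cases occurs:

- The guess $\hat a_s$ is right, and nothing more is needed.
- The guess is wrong and (6) holds, so $g_\varepsilon(s/M)L$ nats suffice.
- The guess is wrong and (6) fails, so $L$ nats suffice.

The second case has probability at most $1-\pi_s$, and the third has probability $o(1)$. Thus
$$\mathsf H(a_s\mid\mathcal C,Y,Y',Z,a_1,\dots,a_{s-1})\le\log3+(1-\pi_s)\,g_\varepsilon(s/M)\,L+o(L). \tag{7}$$

**Step 3: The two bounds meet.** Sum (7) by the chain rule and compare with (5). Using $g_\varepsilon\ge1-\rho$, we obtain
$$\limsup_{d\to\infty}\frac1M\sum_{s=m+1}^n\pi_s\big(1-\rho(s/M)\big)\le\xi+\log\frac{Q(t^*)}{\sigma^2}-\int_{t^*}^\nu(1-g_\varepsilon).$$
Since $\rho=-Q'/Q$, the integral tends to $\int_{t^*}^\nu\rho=\log(Q(t^*)/Q(\nu))$ as $\varepsilon\to0$. The right side then becomes $\xi+\log(Q(\nu)/\sigma^2)$, which tends to $\xi$ as $\nu\to\infty$. The left side is nondecreasing in $\nu$. Therefore, for every fixed $\nu$,
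$$\limsup_{d\to\infty}\frac1M\sum_{s=m+1}^n\pi_s\big(1-\rho(s/M)\big)\le\xi. \tag{8}$$

Finally, take any $T>t^*_\xi$ and put $w=1-\rho(T)>0$. Since $0\le\pi_s\le1$,
$$w\pi_s\le\pi_s\big(1-\rho(s/M)\big)+\big(w-1+\rho(s/M)\big)_+ .$$
By Lemma A.1, the last term is positive only for $s/M<T$. Summing and using (8) and (2), we get
$$w\limsup_{d\to\infty}\frac1M\sum_{s=m+1}^n\pi_s\le\xi+w(T-t^*)-\int_{t^*}^T(1-\rho)\le w(T-t^*).$$
Adding the first $m$ subjects gives at most $(T+o(1))M$ correct answers in expectation. Let $T\downarrow t^*_\xi$. ∎

### A.6 Proof of Proposition 3.3

Put $\mathcal L^*=\lambda(2-J/2)=\lambda(2\ell-J)$. We find a matrix near $X$ with loss close to $\mathcal L^*$, and we show that the loss is larger on a small sphere around $X$. Convexity then applies.

**Step 1: A good matrix near $X$.** For small constants $\eta,\delta>0$, let $W^\circ=V(y,0)$ with
$$y_s=(1+\eta)x_s+(p+8)\mathbf 1\{s\le\delta M\}.$$
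Let $J'=\lim\mathcal J(y,0)$ and $\ell'=1+J'/4$. As $\delta\to0$, $\ell'$ tends to $1+(1+\eta)^2(\ell-1)$. Because $\ell<2$, choosing first $\eta$ and then $\delta$ small ensures that
$$\ell'<(1+\eta)\ell<2 .$$
In particular, $J'<4$. By Lemma A.2(2) with $\theta=3$, with high probability all $K^2$ pairs satisfy $|z_{W^\circ}(s,b)-Ly_s\mathbf 1\{b=a_s\}|\le3L$.

On this event, $D_s\le8L$ for all $s$. For $s\le\delta M$, we further have $D_s\le K^{7-(p+8)}=K^{-p-1}$ and $f(s/M)=O(M^p)$. These subjects contribute $o(1)$ to $\mathcal L$.

Next let $s>\delta M$, and let $z=z_{W^\circ}(s,b)$ for some $b\ne a_s$. Since $\theta-\theta^2/J'\le J'/4$ for all $\theta$, Lemma A.2(2) gives
$$\mathbb E\big[e^z\mathbf 1\{|z|\le3L\}\big]\le\sum_{k=0}^{\lceil3L\rceil}e^{k+1}\,\mathbb P(|z|\ge k)\le K^{J'/4+o(1)} .$$
Apply Markov's inequality to the sum over wrong answers, and Lemma A.2(2) to the true logit. With probability $1-o(1)$, uniformly in $s$,
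$$D_s\le L(\ell'-y_s)_++o(L).$$
The subjects for which this fails contribute $o_P(1)$ to $\mathcal L$, because $D_s\le8L$ and $\sum_{s>\delta M}f(s/M)=O(M)$.

Where $x_s=\ell$, the term $(\ell'-y_s)_+$ vanishes. Elsewhere it is at most $\ell-x_s+2\eta$, and $f=\lambda x$. Hence
$$\mathcal L(W^\circ)\le\lambda\int x(\ell-x+2\eta)+o_P(1)=\mathcal L^*+4\lambda\eta+o_P(1). \tag{9}$$

By Lemma A.3(1) and $2M=d^2/L$,
$$\sum_sx_se_se_s^\top=\frac dL\,(I_d+o(1)). \tag{10}$$
Evaluating $\sum_sx_s\|Xe_s\|^2$ once by (10) and once by Lemma A.2(1) gives $\|X\|_F^2=(J+o_P(1))L^2M$. Together with Lemma A.4, this shows that $\|W^\circ-X\|_F\le C'(\eta+\sqrt\delta)L\sqrt M$, with $C'$ independent of $\eta$ and $\delta$. So for every $\varepsilon>0$, with high probability there is a matrix $W^\circ$ satisfying
$$\|W^\circ-X\|_F\le\varepsilon L\sqrt M,\qquad\mathcal L(W^\circ)\le\mathcal L^*+\varepsilon. \tag{11}$$

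**Step 2: A uniform bound on the softmax normalizer.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Let $\mu_K$ be the empirical measure of $K$ independent samples from $\mu$, and consider a class of sets with shatter coefficient $\mathbb S$. With probability at least $1-\zeta$, every set $H$ in the class satisfies
$$\mu(H)-\mu_K(H)\le2\sqrt{\mu(H)\,\frac{\log\mathbb S(2K)+\log(4/\zeta)}{K}} .$$
Apply this to the answer embeddings and to halfspaces, for which $\mathbb S(2K)\le(2K+1)^{d+1}$. Take $\zeta=1/K$.

By Assumption 3.2, we can fix $\omega$ with $J/4=\ell-1<\omega<1-1/\kappa$. For a unit vector $w$ and $0\le\gamma\le\sqrt\omega$, the halfspace $H=\{u:\langle u,w\rangle\ge\gamma\sqrt{2L/d}\}$ satisfies
$$K\mu(H)\ge cK^{1-\gamma^2}/\sqrt L\gg dL .$$
With high probability, every such halfspace therefore contains at least $K^{1-\gamma^2-o(1)}$ answers.

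Given vectors $h$ and $g$, take $w$ along $h$ and $\gamma=\|g\|/\sqrt{2dL}$. Each answer in $H$ has $\langle u_b,h\rangle\ge\|g\|\|h\|/d\ge\langle g,h\rangle/d$. So, simultaneously for all $h\in\mathbb R^d$ and all $g$ with $\|g\|^2\le2\omega dL$,
$$\log\sum_be^{\langle u_b,h\rangle}\ge L+\frac{\langle g,h\rangle-\|g\|^2/2}{d}-o(L). \tag{12}$$

**Step 3: The loss grows away from $X$.** We work on the events of Lemmas A.2(1) and A.3 and of (12), so that all bounds below are uniform in $\Delta$. Let $\|\Delta\|_F=rL\sqrt M$, and for a constant $\Gamma$ define
$$S=\{s\le M:\ \|\Delta e_s\|^2\le\Gamma\|\Delta\|_F^2/d\}.$$
By Lemma A.3(1), $\sum_{s\le M}\|\Delta e_s\|^2=(1+o(1))M\|\Delta\|_F^2/d$. So at most $2M/\Gamma$ subjects $s\le M$ lie outside $S$. For a large absolute constant $\Gamma$, Lemma A.3(2) bounds their contribution by $M\|\Delta\|_F^2/(4d)$. Hence
$$\frac1{2d}\sum_{s\in S}x_s\|\Delta e_s\|^2\ge\frac{x(1)M\|\Delta\|_F^2}{4d^2}=\frac{x(1)\,r^2}{8}\,ML. \tag{13}$$

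Apply (12) with $h=(X+\Delta)e_s$ and $g=Xe_s+\mathbf 1\{s\in S\}\Delta e_s$. We have $\|g\|\le\sqrt{dL/2}\,(\sqrt J+r\sqrt\Gamma+o(1))$. Since $J<4\omega$, this choice is allowed whenever $r$ is below a constant $r_0>0$. Using $D_s\ge0$ and $f\ge\lambda x$, we obtain
$$\frac{ML}\lambda\,\mathcal L(X+\Delta)\ge\sum_sx_s\Big(L+\frac{\|Xe_s\|^2}{2d}+\frac{\langle Xe_s,\Delta e_s\rangle}d\Big)+\frac1{2d}\sum_{s\in S}x_s\|\Delta e_s\|^2-\frac{\langle X+\Delta,X\rangle}L-o(ML).$$
By (10), the first sum equals $2ML+\|X\|_F^2/(2L)+\langle X,\Delta\rangle/L+o(ML)$. The terms linear in $\Delta$ cancel. With (13) and $\|X\|_F^2=(J+o(1))L^2M$, this gives
$$\mathcal L(X+\Delta)\ge\mathcal L^*+\lambda x(1)r^2/8-o(1). \tag{14}$$

**Step 4: Convexity.** Fix $0<r<r_0$ and $0<\varepsilon<\min\{r,\lambda x(1)r^2/32\}$. By (11), a pretrained $W$ satisfies $\mathcal L(W)\le\mathcal L^*+2\varepsilon$ with high probability. Suppose that $\|W-X\|_F\ge rL\sqrt M$. Then the segment from $W^\circ$ to $W$ contains a point at distance exactly $rL\sqrt M$ from $X$. By convexity, its loss is at most $\mathcal L^*+2\varepsilon$, which contradicts (14). Since $r$ can be arbitrarily small, the proposition follows. ∎

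### A.7 Proof of Corollary 5.1

For $f(t)=t^{-\alpha}$, write $x(t)=\ell\min\{1,(t_c/t)^\alpha\}$. Then
$$\int x=\frac{\ell t_c\alpha}{\alpha-1},\qquad J=\frac{2\alpha\ell^2t_c}{2\alpha-1}.$$
Equation (1) is solved by
$$\ell=2-\frac1\alpha,\qquad t_c=\frac{2(\alpha-1)}{2\alpha-1},\qquad J=\frac{4(\alpha-1)}\alpha .$$
Since $1/(2-\ell)=\alpha$, Assumption 3.2 becomes $\kappa>\max\{2,\alpha\}$.

For $t\ge t_c$, we have $1/\rho(t)=t/(2\alpha-1)+\sigma^2/x(t)^2$. Hence $t^*\uparrow2\alpha-1$ as $\sigma\downarrow0$.

Put $q=\ell^2/J=(2\alpha-1)^2/(4\alpha(\alpha-1))>1$. Solving $x(t)^2=J$ gives $t_{\rm out}=t_cq^{1/(2\alpha)}$. Therefore
$$\frac{2\alpha-1}{t_{\rm out}}=2\alpha\,q^{1-1/(2\alpha)}\ge2\alpha\sqrt q .$$
With $v=\alpha-1$, the square of the right side is $1/v+5+8v+4v^2>5+4\sqrt2>9$. It diverges as $v\to0$. ∎
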